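# Ellipsoids, Gaussian Scale Mixtures, and the Equivalence of Variational and MMSE Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine when the variational reconstruction of a continuous-domain signal equals its conditional mean, the minimum mean-square error (MMSE) estimator, for every choice of linear measurements. The signal is any nondeterministic, integrable random element of $L_2(\mathbb T)$. The regularizer is any lower-semicontinuous convex functional with dense domain, bounded sublevel sets, and a single minimizer. For a fixed $M\ge2$, the two reconstructions agree for all sets of $M$ noiseless measurements if and only if the sublevel sets are ellipsoids and the characteristic functional of the signal is an explicit mixture built on them. For each such $M$, we exhibit a nonlinear estimator with this property. Agreement for both $M$ and $M+2$ holds if and only if the signal is a Gaussian scale mixture and the regularizer is an increasing function of the matching quadratic norm. In particular, no nontrivial signal model makes total-variation regularization MMSE for all sets of $M$ measurements once $M$ exceeds the dimension of its null space by at least two. The necessary conditions persist under additive noise, with any data term. In the noiseless case, they also hold for well-posed nonconvex regularizers when the measurements have positive, continuous, decaying densities.

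## I. Introduction

A periodic signal $s$ is to be recovered from $M$ linear measurements $\boldsymbol\nu(s)=(\langle\nu_1,s\rangle,\dots,\langle\nu_M,s\rangle)$, possibly corrupted by noise. One can do so by minimizing a regularized cost or by estimating $s$ under a stochastic model. We ask for which regularizers and models the two procedures return the same function.

### A. Variational and Statistical Reconstruction

Given data $\mathbf y$, the variational approach solves

$$\min_f\; F(\mathbf y,\boldsymbol\nu(f))+\lambda R(f),\qquad\lambda>0. \tag{1}$$

The data term $F$ describes the acquisition. The regularizer $R$ describes the signal and is therefore chosen independently of $\boldsymbol\nu$. The statistical approach returns $\mathbb E[s\mid\mathbf y]$.

Badoual, Fageot, and Unser [1] proved that the two coincide for all linear measurements in white Gaussian noise when $F$ is quadratic, $R(f)=\|\mathrm Lf\|_{L_2}^2$ with $\mathrm L$ invertible, and $\mathrm Ls$ is a Gaussian white noise. They left open whether sparsity-promoting regularizers such as total variation (TV) admit a comparable link with MMSE estimation [1, Section VI-B].

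### B. General Setting

We settle the exact form of this question without prescribing a family of models. Our main theorems do not assume that

- the estimator is linear;
- the regularizer is smooth, strictly convex, or homogeneous;
- the signal has a density, a finite variance, or any stationarity.

### C. Related Works

*a) From Gaussian processes to splines:* The equivalence goes back to Kimeldorf and Wahba [2]. Unser has recently given it a very general form for generalized Gaussian processes [3], [4]. These works establish sufficiency, for quadratic regularizers.

*b) Linear estimators:* If all conditional means given linear measurements are linear, then the law is elliptically contoured [5]–[7]. Amini *et al.* [8] study linear Bayesian interpolators for non-Gaussian first-order processes. A nonquadratic regularizer generally produces a nonlinear estimator, to which these results do not apply.

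*c) Regularizers for posterior means:* Under Gaussian noise, the MMSE estimator is a penalized least-squares estimator, with a penalty that depends on the noise level and the measurements [9], [10]. The closest converse that we know of is due to Liu [11]. For finite-dimensional Gaussian denoising with a quadratic data term, Liu shows that no regularizer works at two noise levels for a nontrivial compactly supported prior. Liu also shows that only Gaussian priors admit a common regularizer on a set of noise levels with a positive accumulation point. We vary the measurements instead, and need neither noise nor a particular data term. Numerical comparisons of variational and MMSE estimators can be found in [12].

*d) Convex geometry:* We borrow Dupin's observation that a hyperplane which turns about the centroid of its section cuts off a stationary mass. Ellipsoids have been characterized through centroids of sections [13] and through Radon transforms supported on tangent planes [14]. The chord reflections used below appear in the work of John [15], and the planar case of Proposition 1 is a measure-theoretic relative of the converse of Pascal's theorem.

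### D. Outline and Main Contributions

Section II introduces the notation and a geometric tool. Section III classifies the pairs $(s,R)$ for which the two approaches agree at a fixed $M\ge2$ (Theorem 1). Section IV shows that agreement at $M$ and $M+2$ leaves only Gaussian scale mixtures (Theorem 2). It also treats noise, TV, and nonconvex regularizers. Section V gives examples that show the need for the restrictions on $M$, and Section VI discusses the scope of the results. The proofs are collected in the Appendix.

## II. Mathematical Background

We work in the real space $\mathcal X=L_2(\mathbb T)$. Statements that do not involve shifts hold in any infinite-dimensional separable Hilbert space. The signal $s$ is a random element of $\mathcal X$ with $\mathbb E\|s\|<\infty$. A tuple $\boldsymbol\nu\in\mathcal X^M$ is always assumed to be linearly independent. We write

$$\tilde s_{\boldsymbol\nu}=\mathbb E[s\mid\boldsymbol\nu(s)],$$

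which is the MMSE estimator when $\mathbb E\|s\|^2<\infty$.

### A. Regularizers and $R$-Splines

For $R:\mathcal X\to[0,\infty]$, set $K_c=\{R\le c\}$ and

$$S_{\boldsymbol\nu}(\mathbf y)=\inf\{R(f):\boldsymbol\nu(f)=\mathbf y\}. \tag{2}$$

We call $f$ an *$R$-spline* for $\boldsymbol\nu$ if $R(f)=S_{\boldsymbol\nu}(\boldsymbol\nu(f))$. Every solution of (1) with finite cost is an $R$-spline, whatever $F$ and $\lambda$ are.

**Definition 1.** A regularizer $R$ is *admissible* if it is convex, lower semicontinuous, and finite on a dense set, if every $K_c$ is bounded, and if $K_0$ is a single point $f_0$.

**Definition 2.** The pair $(s,R)$ is *$M$-exact* if $\tilde s_{\boldsymbol\nu}$ is almost surely an $R$-spline for every $\boldsymbol\nu\in\mathcal X^M$.

Thus, $M$-exactness says that the conditional mean solves (2). It does not require the solution to be unique.

For an admissible $R$, the sets $K_c$ are weakly compact and the infimum in (2) is attained. The function $S_{\boldsymbol\nu}$ is convex. It is also finite, because a dense convex subset of $\mathbb R^M$ is all of $\mathbb R^M$. This gives the following property.

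**(P)** The function $S_{\boldsymbol\nu}$ is continuous. The sets $C_c=\{S_{\boldsymbol\nu}\le c\}=\boldsymbol\nu(K_c)$ are compact and convex. The set $C_0$ is a point and, for $c>0$, the interior of $C_c$ is $\{S_{\boldsymbol\nu}<c\}$.

Under (P), $C_c$ depends continuously on $c$ in the Hausdorff metric.

### B. Ellipsoids and Chord Reflections

An *ellipsoid* in $\mathcal X$ is a set $m+\Sigma^{1/2}B$, where $B$ is the closed unit ball and $\Sigma$ is a bounded, positive, injective operator. Its support function is

$$\theta\mapsto\langle m,\theta\rangle+\langle\Sigma\theta,\theta\rangle^{1/2}. \tag{3}$$

The *uniform measure* on the boundary of an ellipsoid of $\mathbb R^M$ is the affine image of the rotation-invariant probability on the sphere. We denote by $\xi$ the first coordinate of a uniform point of that sphere, and set $\Omega_M(r)=\mathbb E[\mathrm e^{\mathrm jr\xi}]$. For instance, $\Omega_2$ is the Bessel function $J_0$.

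Let $C\subset\mathbb R^M$ be a convex body and $u$ a direction. The *chord reflection* $\iota_u$ exchanges the endpoints of each chord that is parallel to $u$ and meets the interior of $C$. It fixes the other points of $\partial C$.

**Proposition 1.** *Let $M\ge2$. If a probability measure $\tau$ on $\partial C$ is invariant under $\iota_u$ for almost every $u$, then $C$ is an ellipsoid and $\tau$ is uniform.*

Appendix A contains the proof. Under (P), the boundaries $\partial C_c$ partition $\mathbb R^M$. Their chord reflections therefore define a map of $\mathbb R^M$, which we also denote by $\iota_u$.

## III. Equivalence for a Fixed Number of Measurements

The central observation is that exactness gives the law of the data a hidden symmetry.

**Proposition 2.** *Let $R$ be admissible, $M\ge2$, and $(s,R)$ be $M$-exact. Then,*

1. *for every $\boldsymbol\nu$, the law of $\boldsymbol\nu(s)$ is invariant under every $\iota_u$;*
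2. *the law $\beta$ of $S_{\boldsymbol\nu}(\boldsymbol\nu(s))$ does not depend on $\boldsymbol\nu$.*

The proof, in Appendix B, rotates one measurement function while the others stay fixed. The conditional mean transports the law of the data, and the minimizer transports the level sets of $S_{\boldsymbol\nu}$. If the two coincide, no mass crosses a level set. A half-turn then exchanges the two ends of every chord. Together with Proposition 1, this leads to the classification.

**Theorem 1.** *Let $R$ be admissible, $M\ge2$, and $\mathbb P(s\ne f_0)>0$. The pair $(s,R)$ is $M$-exact if and only if the two following conditions hold.*

1. *For every $c>0$, the set $K_c$ is an ellipsoid, with support function $\langle m_c,\theta\rangle+\|\theta\|_c$.*
2. *There is a probability measure $\beta$ on $[0,\infty)$ such that, for all $\theta\in\mathcal X$,*

$$\mathbb E\big[\mathrm e^{\mathrm j\langle s,\theta\rangle}\big]=\int\mathrm e^{\mathrm j\langle m_c,\theta\rangle}\,\Omega_M(\|\theta\|_c)\,\mathrm d\beta(c), \tag{4}$$

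*where $m_0=f_0$ and $\|\cdot\|_0=0$.*

This is proved in Appendix C. For each data vector, the estimate is thus a classical quadratic spline, centered at some $m_c$. Its center and its kernel may depend on the data through the level $c$.

## IV. Equivalence for All Numbers of Measurements

### A. Gaussian Scale Mixtures

**Theorem 2.** *Let $R$ be admissible and $\mathbb P(s\neq f_0)>0$. The following statements are equivalent.*

*(a) The pair $(s,R)$ is $M$-exact for every $M\ge1$.*

*(b) For some $M\ge2$, it is both $M$-exact and $(M+2)$-exact.*

*(c) There are a centered Gaussian element $G$ of $\mathcal X$ with injective covariance $\Sigma$, an independent random variable $A\ge0$, and a strictly increasing function $\Psi$ such that*

$$s\overset{d}{=}f_0+\sqrt A\,G,\qquad R(f)=\Psi\big(\|\Sigma^{-1/2}(f-f_0)\|\big), \tag{5}$$

*with $R=\infty$ outside $f_0+\Sigma^{1/2}\mathcal X$.*

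*If $s$ is moreover stationary, then $f_0$ is constant and $\Sigma^{-1/2}$ is a Fourier multiplier $\mathrm L$ with $\sum_k|\widehat L[k]|^{-2}<\infty$.*

We prove this in Appendix D. In the stationary case, one recovers the Gaussian bridges and quadratic regularizers of [1], up to an offset, a random amplitude, and an increasing change of scale of $R$.

### B. Noisy Measurements

Let $\boldsymbol\epsilon\in\mathbb R^M$ be independent of $s$, with any fixed law.

**Proposition 3.** *Let $R:\mathcal X\to[0,\infty]$ be convex, lower semicontinuous, and finite on a dense set. Fix $\boldsymbol\nu$. If $\mathbb E[s\mid k\boldsymbol\nu(s)+\boldsymbol\epsilon]$ is almost surely an $R$-spline for $\boldsymbol\nu$ for every integer $k\ge1$, then so is $\tilde s_{\boldsymbol\nu}$.*

Consequently, if (1) returns the conditional mean given noisy data for all $\boldsymbol\nu\in\mathcal X^M$, then $(s,R)$ is $M$-exact. This holds even when $F$ and $\lambda$ are allowed to depend on $\boldsymbol\nu$ and $\mathbf y$. The necessary conditions of Theorems 1 and 2 then apply.

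### C. TV and $L_p$ Regularization

As in [1], let $\mathrm L$ be a real, continuous, shift-invariant operator with a null space $\mathcal N_{\mathrm L}$ of finite dimension $N_0$. Assume that $\sum_{\widehat L[k]\ne0}|\widehat L[k]|^{-2}<\infty$. Let $R_1(f)$ be the total-variation norm of the measure $\mathrm Lf$, and let $R_p(f)=\|\mathrm Lf\|_{L_p}$ for $1<p\le\infty$.

**Corollary 1.** *Let $p\ne2$, $M\ge N_0+2$, and $\mathbb P(s\notin\mathcal N_{\mathrm L})>0$. For any fixed noise law, including zero noise, there is a $\boldsymbol\nu\in\mathcal X^M$, injective on $\mathcal N_{\mathrm L}$, such that $\mathbb E[s\mid\boldsymbol\nu(s)+\boldsymbol\epsilon]$ fails with positive probability to be an $R_p$-spline.*

Hence, no nontrivial signal model plays for TV the role that Gaussian bridges play for quadratic regularization. Appendix E proves Proposition 3 and Corollary 1.

### D. Nonconvex Regularizers

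Convexity of the regularizer can be traded for regularity of the signal.

**Theorem 3.** *Let $M\ge2$, and let $R:\mathcal X\to[0,\infty]$ have weakly compact sublevel sets and minimum $0$. Assume that*

- *for all $\boldsymbol\nu\in\mathcal X^M$ and all $\mathbf y$, Problem (2) has a finite value and a unique solution, both continuous in $\mathbf y$;*
- *any $M+1$ linearly independent measurements of $s$ have a positive continuous density that is $O(|x|^{-4})$ at infinity.*

*If $(s,R)$ is $M$-exact, then Conditions 1 and 2 of Theorem 1 hold. If these hypotheses, exactness included, hold for both $M$ and $M+2$, then (5) holds.*

The proof is in Appendix F.

## V. Examples

### A. One Measurement

Theorem 1 fails for $M=1$. Let $\mathrm L=\mathrm D+\mathrm I$ and $\mathrm Ls=w$, where $w$ is a symmetric $\alpha$-stable white noise with $1<\alpha<2$. For a measurement function $\nu$, put $\psi=(\mathrm L^*)^{-1}\nu$. The regression formula for stable vectors [16, Theorem 4.1.2] gives

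$$\mathrm L\tilde s_\nu=y\,\operatorname{sign}(\psi)\,|\psi|^{\alpha-1}/\|\psi\|_{L_\alpha}^\alpha .$$

By the equality case of Hölder's inequality, $\tilde s_\nu$ is an $R_p$-spline for $p=\alpha/(\alpha-1)$. So $(s,R_p)$ is $1$-exact, although the unit ball of $R_p$ is not an ellipsoid.

### B. A Nonlinear Estimator That Is Exactly Variational

A single value of $M$ does not suffice in Theorem 2. Let $\mathrm L$ be as in Section IV-C with $N_0=0$, and let $\mathrm LG$ be a Gaussian white noise. Write $\langle f,g\rangle_{\mathcal H}=\langle\mathrm Lf,\mathrm Lg\rangle$, and fix $b$ with $0<\|b\|_{\mathcal H}<1$.

**Proposition 4.** *Let $M\ge2$. Let $A$ be independent of $G$ and gamma-distributed, with shape $(M-1)/2$ and rate $(1-\|b\|_{\mathcal H}^2)/2$. Then, the pair*

$$s=Ab+\sqrt A\,G,\qquad R(f)=\|f\|_{\mathcal H}-\langle b,f\rangle_{\mathcal H}$$

*is $M$-exact. Let $f_{\mathbf y}$ be the interpolant of $\mathbf y$ with least $\mathcal H$-norm, and let $b_\perp=b-f_{\boldsymbol\nu(b)}$. The MMSE estimator is*

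$$\tilde s_{\boldsymbol\nu}=f_{\mathbf y}+\frac{\|f_{\mathbf y}\|_{\mathcal H}}{\sqrt{1-\|b_\perp\|_{\mathcal H}^2}}\;b_\perp . \tag{6}$$

The computation is in Appendix G. The signal is a normal variance-mean mixture [17]. It has finite variance, and it is stationary when $b$ is constant. The regularizer is admissible, and its sublevel sets are ellipsoids with different centers. The estimator (6) is nonlinear whenever $b_\perp\neq0$.

## VI. Discussion

### A. Comparison with the Discrete Setting

The infinite dimension of $\mathcal X$ enters the proofs of Theorems 1 and 2 in three places. It shows that all levels $c$ are reached, it removes the need for convexity at the end of Step 2 of Appendix C, and it allows the use of Schoenberg's theorem.

For an admissible $R$ on $\mathbb R^n$ with $n>M\geq2$, the same proofs show that $M$-exactness implies (4), with $K_c$ an ellipsoid for each $c>0$ in the support of $\beta$. If $n>M+2$, exactness for $M$ and $M+2$ implies that $s$ is elliptically contoured.

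### B. Scope of the Results

- The theorems concern exact agreement. They do not quantify the loss of TV relative to the MMSE estimator.
- The proofs use linear combinations of measurement functions. They do not treat agreement for point samples alone.
- Hard constraints that make the domain of $R$ nondense, such as positivity, are not covered.
- We do not know whether exactness for $M$ and $M+1$ already implies (5).

## VII. Conclusion

We have classified the signal models and admissible convex regularizers for which variational and MMSE reconstruction agree under all linear measurements. Agreement for one value $M\ge2$ forces the regularizer to be built from ellipsoids, yet it still allows nonlinear estimators. Agreement for $M$ and $M+2$ forces a Gaussian scale mixture and a linear spline estimator, up to an offset. Within this class, the quadratic theory is therefore the only one that holds for every number of measurements.

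## Appendix

### A. Proof of Proposition 1

Call $u$ *good* if $\tau$ is invariant under $\iota_u$.

*Step 1: $\tau$ has full support and no atoms.* For $x,x'\in\partial C$, write $x\sim x'$ if the open segment between them lies in the interior of $C$. This relation is open, and every $x$ is related to some $x'$.

Let $x\in\operatorname{supp}\tau$ and $x\sim x'$. For good $u$ close to the direction of $x'-x$, the map $\iota_u$ is continuous near $x$, so $\iota_ux\in\operatorname{supp}\tau$. Passing to the limit gives $x'\in\operatorname{supp}\tau$. Every boundary point near $x$ is related to $x'$ and thus also lies in the support. The support is then open and closed in the connected set $\partial C$.

An atom would have infinitely many images $\iota_ux$ of equal mass, which is impossible.

*Step 2: the case $M=2$.* By Step 1, there is a homeomorphism $\gamma:\mathbb R/2\pi\mathbb Z\to\partial C$ that carries the normalized Lebesgue measure to $\tau$. Let $A_k,B_k\in\mathbb R^2$ be its cosine and sine coefficients.

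Discard the countably many directions of the edges of $C$. For each remaining good $u$, the map $\iota_u$ is an orientation-reversing homeomorphism that preserves $\tau$. Hence, $\iota_u\gamma(t)=\gamma(2b-t)$ for some $b=b(u)$. All the vectors $\gamma(b+t)-\gamma(b-t)$ are then parallel to $u$, and so are their sine coefficients in $t$, which are twice

$$v_k(b)=B_k\cos kb-A_k\sin kb .$$

Since $\gamma(2b)=\iota_u\gamma(0)$, infinitely many values of $b$ occur. The trigonometric polynomial $\det(v_1(b),v_k(b))$ therefore vanishes identically.

The vectors $A_1$ and $B_1$ are independent. Otherwise, some $n\neq0$ is orthogonal to both. The function $n\cdot\gamma$ minus its mean is then orthogonal to $1$, $\cos t$, and $\sin t$. By convexity, it has exactly two zeros, and it changes sign at both. Its product with a trigonometric polynomial of degree one with the same signs has a positive integral, a contradiction.

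After a linear change of coordinates, $(A_1,B_1)$ is the canonical basis, and $v_k(b)\cdot(\cos b,\sin b)=0$ for all $b$. Write $v_k(b)=\operatorname{Re}(z_k\mathrm e^{\mathrm jkb})$ with $z_k\in\mathbb C^2$. For $k\ge2$, the frequencies $k+1$ and $k-1$ give $z_k\cdot(1,-\mathrm j)=z_k\cdot(1,\mathrm j)=0$, so $z_k=0$. Thus, $\gamma$ describes a circle at constant speed.

*Step 3: the case $M>2$.* For almost every two-dimensional subspace $\Pi$, almost every direction of $\Pi$ is good. Disintegrate $\tau$ along the planes parallel to $\Pi$. By uniqueness of the disintegration and Fubini's theorem, almost every conditional measure is invariant under $\iota_u$ for almost every $u\in\Pi$. By Step 2, the corresponding section is an ellipse whenever the plane meets the interior of $C$.

Since $\tau$ has full support, these planes are dense among all the planes that meet the interior. By continuity, every such section is an ellipse. In particular, $C$ is strictly convex.

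Each planar section through a longest chord of $C$ is centered at the midpoint of that chord, so $C$ is centrally symmetric. Its gauge satisfies the parallelogram law on every plane, so $C$ is an ellipsoid. In coordinates where $C$ is a ball, the $\iota_u$ are orthogonal reflections. By continuity, $\tau$ is invariant under all of them and is therefore uniform. ∎

### B. Proof of Proposition 2

After a linear change of coordinates in $\mathbb R^M$, we may assume that $u$ is the first coordinate direction. Write $\boldsymbol\nu=(\eta,\boldsymbol\nu')$ and choose $\tilde\eta\notin\operatorname{span}\boldsymbol\nu$. Set

$$a_\varphi=(\cos\varphi,\sin\varphi),\qquad a_\varphi^\perp=(-\sin\varphi,\cos\varphi),\qquad \boldsymbol\nu_\varphi=(\eta\cos\varphi+\tilde\eta\sin\varphi,\ \boldsymbol\nu'),$$

$$X=(\langle\eta,s\rangle,\langle\tilde\eta,s\rangle),\qquad Y=\boldsymbol\nu'(s),\qquad T_\varphi=X\cdot a_\varphi,\qquad S_\varphi=S_{\boldsymbol\nu_\varphi}.$$

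The function $\bar R=S_{(\eta,\tilde\eta,\boldsymbol\nu')}$ is finite and convex, with compact sublevel sets. Define

$$Z_\varphi=S_\varphi(T_\varphi,Y)=\min\{\bar R(x,Y):(x-X)\cdot a_\varphi=0\},$$

$$Z_\varphi^+=\min\{\bar R(x,Y):(x-X)\cdot a_\varphi\ge0\},\qquad Z_*=\min_x\bar R(x,Y).$$

The minimizers lie in the compact set $\{x:\bar R(x,Y)\le\bar R(X,Y)\}$, and $\bar R$ is locally Lipschitz. Hence, $Z_\varphi$ and $Z^+_\varphi$ are Lipschitz in $\varphi$ for each realization.

*Step 1: a one-sided inequality.* Let $\hat X_\varphi=\mathbb E[X\mid T_\varphi,Y]$ and $D_\varphi=(X-\hat X_\varphi)\cdot a_\varphi^\perp$. By exactness, $\bar R(\hat X_\varphi,Y)=Z_\varphi$ almost surely.

Let $\Lambda_\varphi$ be the right derivative of the convex function $S_\varphi(\cdot,Y)$ at $T_\varphi$. For every $\varphi'$,

$$Z_\varphi\ge S_{\varphi'}(\hat X_\varphi\cdot a_{\varphi'},Y)\ge Z_{\varphi'}+\Lambda_{\varphi'}(\hat X_\varphi-X)\cdot a_{\varphi'} .$$

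Since $(X-\hat X_\varphi)\cdot a_\varphi=0$, this reads

$$Z_{\varphi'}-Z_\varphi\le\Lambda_{\varphi'}D_\varphi\sin(\varphi'-\varphi). \tag{7}$$

As $\varphi'\to\varphi$, the slopes $\Lambda_{\varphi'}$ stay bounded. They converge to $\Lambda_\varphi$ if $S_\varphi(\cdot,Y)$ is differentiable at $T_\varphi$ [18, Theorem 24.5].

*Step 2: the points of nondifferentiability.* Let $X'$ be a conditionally independent copy of $X$ given $Y$. If $X\ne X'$, then $(X-X')\cdot a_\varphi=0$ for only two angles. Thus, for almost every $\varphi$,

$$\mathbb P\big(X\ne X',\ X\cdot a_\varphi=X'\cdot a_\varphi\big)=0 .$$

For such an angle, each line $\{x\cdot a_\varphi=t\}$ of positive conditional mass carries its mass at a single point. The function $S_\varphi(\cdot,Y)$ has at most countably many kinks. Therefore, $D_\varphi=0$ almost surely on the event that $T_\varphi$ is a kink.

We now use (7) on both sides of $\varphi$. For almost every $\varphi$, almost surely,

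$$\frac{\mathrm dZ_\varphi}{\mathrm d\varphi}=\Lambda_\varphi D_\varphi,\qquad\frac{\mathrm dZ^+_\varphi}{\mathrm d\varphi}=\mathbf 1_{\{Z_\varphi^+>Z_*\}}\Lambda_\varphi D_\varphi. \tag{8}$$

For the second identity, note that $Z^+=Z$ near any angle at which $Z^+_\varphi>Z_*$. At the other angles, $Z^+$ attains its minimum.

*Step 3: conservation of mass.* Let $\chi$ be bounded and measurable, and let $g\in C_c^1(\mathbb R)$. By (8), the derivative of $\chi(Y)g(Z^+_\varphi)$ is $D_\varphi$ times a function of $(T_\varphi,Y)$. This factor is bounded uniformly in $\varphi$, because it vanishes unless $(T_\varphi,Y)$ lies in a fixed compact set.

We have $\mathbb E|D_\varphi|\le2\mathbb E|X|$ and $\mathbb E[D_\varphi\mid T_\varphi,Y]=0$. Fubini's theorem then shows that $\mathbb E[\chi(Y)g(Z_\varphi^+)]$ is constant in $\varphi$. So the law of $(Y,Z^+_\varphi)$ does not depend on $\varphi$. The same argument applies to $(Y,Z_\varphi)$.

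*Step 4: conclusion.* On each line parallel to $u$, the function $S_{\boldsymbol\nu}$ has a strictly decreasing branch, a set of minimizers, and a strictly increasing branch.

The event $\{Z_0^+>Z_*\}$ says that $\boldsymbol\nu(s)$ is on the increasing branch, where it is determined by $(Y,Z_0^+)$. The pair $(Y,Z_\pi^+)$ plays the same role for the decreasing branch. These two pairs have the same law, and $Z_*$ is a function of $Y$. Since $\iota_u$ exchanges the branches and fixes the minimizers, Item 1 follows.

The variable $S_{\boldsymbol\nu}(\boldsymbol\nu(s))$ depends only on $\operatorname{span}\boldsymbol\nu$. A quarter-turn replaces $\eta$ by $\tilde\eta$ without changing its law. Any two $M$-dimensional subspaces are connected by finitely many such exchanges, which proves Item 2. ∎

### C. Proof of Theorem 1

Steps 1–3 prove necessity and Step 4 proves sufficiency. Let $\beta$ be as in Proposition 2.

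*Step 1: the support of $\beta$ is an interval.* Let $f$ be in the support of the law of $s$. By continuity, $S_{\boldsymbol\nu}(\boldsymbol\nu(f))\in\operatorname{supp}\beta$ for every $\boldsymbol\nu$. Finitely many rotations as in Appendix B lead from $\boldsymbol\nu$ to a tuple orthogonal to $f-f_0$. Along this path, $S_{\boldsymbol\nu}(\boldsymbol\nu(f))$ varies continuously and ends at $0$.

Thus, $\operatorname{supp}\beta$ is an interval that starts at $0$. Its upper end $c_1\le\infty$ is positive because $\mathbb P(s\ne f_0)>0$.

*Step 2: ellipsoids.* Fix $\boldsymbol\nu$ and disintegrate the law of $\boldsymbol\nu(s)$ with respect to $S_{\boldsymbol\nu}$ as

$$\int\tau_c\,\mathrm d\beta(c), \tag{9}$$

where $\tau_c$ is carried by $\partial C_c$. Each $\iota_u$ preserves both this law and $S_{\boldsymbol\nu}$. By Fubini's theorem, for $\beta$-almost every $c$, the measure $\tau_c$ is invariant under almost every $\iota_u$.

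By Proposition 1, for $\beta$-almost every $c>0$, the set $C_c$ is an ellipsoid and $\tau_c$ is uniform. By continuity, $C_c$ is an ellipsoid for every $c>0$ in $\operatorname{supp}\beta$. This set of levels is the same for all $\boldsymbol\nu$.

For such a level, the support function of $K_c$ has the form (3) on every two-dimensional subspace, since $M\ge2$. Its odd part is therefore linear, and its even part is a norm that satisfies the parallelogram law. Both parts are continuous because $K_c$ is bounded. So $K_c$ has the support function $\langle m_c,\theta\rangle+\|\theta\|_c$ of an ellipsoid $m_c+\Sigma_c^{1/2}B$.

A closed convex set is determined by its support function. For use in Appendix F, we note that weak compactness is enough here. Indeed, $K_c$ is contained in the ellipsoid and contains each of its exposed points $m_c+\Sigma_c\theta/\|\theta\|_c$. These points are weakly dense in the ellipsoid, as the unit sphere of $\mathcal X$ is weakly dense in $B$.

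Taking $\nu_1=\theta$ in (9) gives (4). Equivalently, with $c\sim\beta$ independent of $\xi$,

$$\langle s,\theta\rangle\overset d=\langle m_c,\theta\rangle+\|\theta\|_c\,\xi. \tag{10}$$

*Step 3: every level is reached.* Suppose that $c_1<\infty$. Each $f$ in the support of the law of $s$ satisfies $\boldsymbol\nu(f)\in\boldsymbol\nu(K_{c_1})$ for all $\boldsymbol\nu$. Hence, $s\in K_{c_1}$ almost surely. For a sequence $(\theta_i)$ that is orthonormal for $\|\cdot\|_{c_1}$, Bessel's inequality gives $\sum_i\langle s-m_{c_1},\theta_i\rangle^2\le1$.

Convexity gives $K_c\supset f_0+(c/c_1)(K_{c_1}-f_0)$, so $\|\theta_i\|_c\ge c/c_1$. By (10),

$$\mathbb E\langle s-m_{c_1},\theta_i\rangle^2\ge\frac1M\int(c/c_1)^2\,\mathrm d\beta(c)>0$$

for every $i$. This is a contradiction, so $c_1=\infty$.

*Step 4: sufficiency.* Assume Conditions 1 and 2, and let $E=\operatorname{span}\boldsymbol\nu$. By (4), the law of $\boldsymbol\nu(s)$ is (9) with each $\tau_c$ uniform.

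For $\mathbf y\in\partial C_c$, the only point of $K_c$ with measurements $\mathbf y$ is $f(\mathbf y)=m_c+\Sigma_c\theta_{\mathbf y}/\|\theta_{\mathbf y}\|_c$, where $\theta_{\mathbf y}\in E$ represents the outer normal at $\mathbf y$. It is the solution of (2). For $c=0$, we set $f(\mathbf y)=f_0$.

Fix $\psi\in\mathcal X$, and let $\psi_c$ be its orthogonal projection on $E$ for $\|\cdot\|_c$. Then, $\langle f(\mathbf y)-m_c,\psi\rangle=\langle f(\mathbf y)-m_c,\psi_c\rangle$. At any $\theta\in E$, the function $\Omega_M(\|\cdot\|_c)$ has the same derivative in the directions $\psi$ and $\psi_c$. Hence, for $\theta\in E$,

$$\partial_\psi\Big(\mathrm e^{\mathrm j\langle m_c,\theta\rangle}\Omega_M(\|\theta\|_c)\Big)=\mathrm j\int\langle f(\mathbf y),\psi\rangle\,\mathrm e^{\mathrm j\langle f(\mathbf y),\theta\rangle}\,\mathrm d\tau_c(\mathbf y).$$

The quantity $|\langle m_c,\psi\rangle|+\|\psi\|_c$ bounds this derivative at every $\theta\in\mathcal X$, and it also bounds $|\langle f(\mathbf y),\psi\rangle|$. It is $\beta$-integrable by (10), since $\xi$ is symmetric and $\mathbb E\|s\|<\infty$. Differentiating (4) thus yields

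$$\mathbb E\big[\langle s-f(\boldsymbol\nu(s)),\psi\rangle\,\mathrm e^{\mathrm j\langle s,\theta\rangle}\big]=0\qquad\text{for all }\theta\in E .$$

Fourier uniqueness, applied to a countable dense set of functions $\psi$, gives $\tilde s_{\boldsymbol\nu}=f(\boldsymbol\nu(s))$. ∎

### D. Proof of Theorem 2

Clearly, (a) implies (b). Under (c), the signal is Gaussian given $A$. Its conditional mean given $A$ and $\boldsymbol\nu(s)$ is the interpolant that minimizes $\|\Sigma^{-1/2}(f-f_0)\|$. This interpolant does not depend on $A$, so (a) holds.

Assume (b), and let $\beta$ and $\beta'$ be the measures of Proposition 2 for $M$ and $M+2$. Both have support $[0,\infty)$ by Appendix C. Fix $\boldsymbol\nu\in\mathcal X^M$ and let $v(c)$ be the volume of $C_c$. It increases continuously and strictly from $0$ to $\infty$.

The uniform measure on the unit sphere of $\mathbb R^{M+2}$ projects onto the normalized Lebesgue measure on the unit ball of $\mathbb R^M$. We apply (9) to an $(M+2)$-tuple that extends $\boldsymbol\nu$, and then project. Outside the point $C_0$, the law of $\boldsymbol\nu(s)$ has the density $g(S_{\boldsymbol\nu}(\mathbf y))$, where

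$$g(c)=\int_{[c,\infty)}\frac{\mathrm d\beta'(c')}{v(c')}\in(0,\infty).$$

The same law is also given by (9). Dividing by $g$ and identifying total masses, we obtain

$$\mathbf 1_{C_c}(\mathbf y)\,\mathrm d\mathbf y=\int_0^c\tau_{c'}\,\mathrm dv(c'). \tag{11}$$

Fix $\theta\in\operatorname{span}\boldsymbol\nu$. Regard $a=\langle m_c,\theta\rangle$ and $q=\|\theta\|_c^2$ as continuous functions of $v$. The first moments in (11) give $v\,a(v)=\int_0^va$, so $a$ is constant. Hence, $m_c=f_0$ for all $c$. The centered second moments then give

$$\frac{v\,q(v)}{M+2}=\frac1M\int_0^vq ,$$

so $q$ is proportional to $v^{2/M}$.

Any two elements of $\mathcal X$ lie in the span of a common $M$-tuple. Therefore, $\|\theta\|_c=r(c)\|\theta\|_1$ for a single continuous function $r$ that increases strictly from $0$ to $\infty$. This proves the formula for $R$, with $\Sigma=\Sigma_1$ and $\Psi=r^{-1}$.

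By (4), the characteristic functional of $s-f_0$ has the form $h(\|\theta\|_1)$. Schoenberg's theorem [19] states that a continuous function $h$ with $h(0)=1$, such that $h(|\cdot|)$ is positive definite on every $\mathbb R^n$, satisfies $h(t)=\mathbb E[\mathrm e^{-At^2/2}]$ for some $A\ge0$.

In an orthonormal basis of $\mathcal X$, the coordinates of $s-f_0$ thus have the law of $(\sqrt A\,G_i)_i$, where $(G_i)$ is Gaussian with covariance $\Sigma$. Since $\mathbb P(A>0)>0$, we have $\sum_iG_i^2<\infty$ almost surely. So $G$ is a Gaussian element of $\mathcal X$, and (c) holds.

Finally, $f_0=\mathbb E[s]$ and $\|\theta\|_1$ is proportional to $\mathbb E|\langle s-f_0,\theta\rangle|$. If $s$ is stationary, both are shift-invariant. The operator $\Sigma$ is then a Fourier multiplier, and its trace is finite. ∎

### E. Proofs of Proposition 3 and Corollary 1

*Proposition 3.* Put $\mathbf y_k=\boldsymbol\nu(s)+\boldsymbol\epsilon/k$ and $s_k=\mathbb E[s\mid\mathbf y_k]$. By independence, $s_k=\mathbb E[\tilde s_{\boldsymbol\nu}\mid\mathbf y_k]$. For every bounded continuous $h:\mathbb R^M\to\mathcal X$,

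$$\mathbb E\|s_k-\tilde s_{\boldsymbol\nu}\|\le2\,\mathbb E\|h(\mathbf y_k)-\tilde s_{\boldsymbol\nu}\|\longrightarrow2\,\mathbb E\|h(\boldsymbol\nu(s))-\tilde s_{\boldsymbol\nu}\| .$$

The limit can be made arbitrarily small, so a subsequence of $s_k$ converges almost surely to $\tilde s_{\boldsymbol\nu}$. The function $S_{\boldsymbol\nu}$ is finite and convex, hence continuous. By lower semicontinuity, $R(s_k)=S_{\boldsymbol\nu}(\boldsymbol\nu(s_k))$ implies $R(\tilde s_{\boldsymbol\nu})\le S_{\boldsymbol\nu}(\boldsymbol\nu(\tilde s_{\boldsymbol\nu}))$. ∎

*Corollary 1.* Suppose that there is no such $\boldsymbol\nu$. By Proposition 3, $\tilde s_{\boldsymbol\nu}$ is an $R_p$-spline for every $\boldsymbol\nu$ that is injective on $\mathcal N_{\mathrm L}$.

Let $Q$ be the orthogonal projection on $\mathcal X_0=\mathcal N_{\mathrm L}^\perp$. On $\mathcal X_0$, the functional $R_p$ is admissible. Indeed, it is a supremum of continuous linear functionals, it is finite on trigonometric polynomials, and the bound $|\widehat L[k]\widehat f[k]|\le R_p(f)$ gives $\|f\|\le\mathrm{const}\cdot R_p(f)$.

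Take $\boldsymbol\nu'\in\mathcal X_0^{M-N_0}$ and complete it to $\boldsymbol\nu$ with a basis of $\mathcal N_{\mathrm L}$. Then, $R_p(Q\tilde s_{\boldsymbol\nu})=S_{\boldsymbol\nu'}(\boldsymbol\nu'(s))$. Jensen's inequality gives

$$R_p\big(\mathbb E[Qs\mid\boldsymbol\nu'(s)]\big)\le S_{\boldsymbol\nu'}(\boldsymbol\nu'(s)).$$

So $(Qs,R_p)$ is $(M-N_0)$-exact in $\mathcal X_0$. By Theorem 1, the symmetric set $\{R_p\le1\}$ is an ellipsoid, and $R_p$ satisfies the parallelogram law.

Choose smooth functions $g_1,g_2$ with disjoint supports and unit $L_p$ norms, both orthogonal to $\mathcal N_{\mathrm L}$. They are the images under $\mathrm L$ of elements of $\mathcal X_0$, and $\|g_1\pm g_2\|_{L_p}=2^{1/p}$. The parallelogram law forces $p=2$, a contradiction. ∎

### F. Proof of Theorem 3

We establish (P) and the conclusions of Proposition 2. We keep the notation $\boldsymbol\nu_\varphi$, $X$, $Y$, and $S_\varphi$ of Appendix B. Fix a value $\mathbf y'$ of $Y$, and let $p$ be the conditional density of $X$ on $\mathbb R^2$.

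To each oriented line $\ell=\{x\cdot a_\varphi=t\}$, we associate

- the mass $\alpha(\ell)$ of the half-plane $\{x\cdot a_\varphi\le t\}$;
- the centroid $z(\ell)$ of $p$ on $\ell$;
- the optimal value $\sigma(\ell)=S_\varphi(t,\mathbf y')$.

By exactness and continuity, the solution $f$ of (2) for the data $(t,\mathbf y')$ satisfies $(\langle\eta,f\rangle,\langle\tilde\eta,f\rangle)=z(\ell)$ for every line. It is thus feasible for every other line through $z(\ell)$. Using uniqueness, we get

$$z(\ell)\in\ell'\ \Longrightarrow\ \sigma(\ell')\le\sigma(\ell),\quad\text{with equality only if }z(\ell')=z(\ell). \tag{12}$$

The continuity and decay of $p$ make $\alpha$ a $C^1$ function of $(\varphi,t)$, with $\partial_t\alpha=\int_\ell p$ and $\partial_\varphi\alpha=-\int_\ell(x\cdot a_\varphi^\perp)\,p$. When $\ell$ turns about one of its points $x_0$, we thus have Dupin's formula

$$\frac{\mathrm d\alpha}{\mathrm d\varphi}=(x_0-z(\ell))\cdot a_\varphi^\perp\int_\ell p . \tag{13}$$

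*Step 1: $\sigma$ depends only on $\alpha$.* Start from a line with angle $\varphi_0$ and mass $\alpha_0$. Reach the angle $\varphi_1$ in $k$ equal steps, each time turning the line about its current centroid. By (12), $\sigma$ does not increase along this chain.

While $\alpha$ stays in a compact subinterval of $(0,1)$, the centroids stay in a compact set. By (13), each step then changes $\alpha$ by $o(1/k)$, uniformly. So the final mass tends to $\alpha_0$ as $k\to\infty$.

By continuity of $S_{\varphi_1}$, the line with angle $\varphi_1$ and mass $\alpha_0$ has no larger value than the initial one. The two angles can be exchanged, so $\sigma=\rho(\alpha)$ for some function $\rho$. Reversing the orientation gives $\rho(\alpha)=\rho(1-\alpha)$.

*Step 2: $\rho$ is strictly decreasing on $(0,1/2]$.* Give a line of mass $\alpha_0<1/2$ a half-turn about its centroid $x_0$. Its mass moves continuously from $\alpha_0$ to $1-\alpha_0$. By (12), $\rho\le\rho(\alpha_0)$ on this interval, so $\rho$ is nonincreasing on $(0,1/2]$.

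Suppose that $\rho$ is constant on $[\alpha_0,\alpha_1]$, with $\alpha_0<\alpha_1\le1/2$. By (12), $x_0$ is the centroid of the turning line whenever its mass lies in this interval. By (13), $\mathrm d\alpha/\mathrm d\varphi=0$ at all such angles. The mass then cannot cross the interval, a contradiction.

*Step 3: conclusion.* On every line of $\mathbb R^M$, the continuous function $S_{\boldsymbol\nu}$ decreases strictly and then increases strictly. Its sublevel sets $\boldsymbol\nu(K_c)$ are compact, so (P) holds.

The reflection $\iota_u$ exchanges the conditional quantiles of orders $\alpha$ and $1-\alpha$, so it preserves the law of $\boldsymbol\nu(s)$. Given $Y=\mathbf y'$, the optimal value has the law of $\rho(U)$ with $U$ uniform on $(0,1)$, whatever the angle. Both conclusions of Proposition 2 follow.

The densities are positive, so $\operatorname{supp}\beta=[0,\infty)$. The set $K_0$ is a point because each of its projections is a point. Step 2 of Appendix C now gives Conditions 1 and 2. The proof that (b) implies (c) in Appendix D uses only these facts and (P), so it applies as well. ∎

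### G. Proof of Proposition 4

After a linear change of coordinates, $\boldsymbol\nu(G)$ is a standard Gaussian vector and $\|f_{\mathbf y}\|_{\mathcal H}=|\mathbf y|$. Put

$$\kappa^2=1-\|b_\perp\|_{\mathcal H}^2=1-\|b\|_{\mathcal H}^2+|\boldsymbol\nu(b)|^2 .$$

Gaussian conditioning gives $\mathbb E[s\mid\mathbf y,A]=f_{\mathbf y}+Ab_\perp$. The conditional density of $A$ given $\mathbf y\neq\mathbf 0$ is proportional to

$$a^{\frac{M-1}2-1}\,\mathrm e^{-\frac a2(1-\|b\|_{\mathcal H}^2)}\;a^{-\frac M2}\,\mathrm e^{-\frac{|\mathbf y-a\boldsymbol\nu(b)|^2}{2a}}\ \propto\ a^{-3/2}\exp\Big(-\frac{|\mathbf y|^2}{2a}-\frac{\kappa^2a}2\Big).$$

This is an inverse Gaussian density with mean $|\mathbf y|/\kappa$, which proves (6).

The interpolants of finite cost are the functions $f_{\mathbf y}+g$ with $\boldsymbol\nu(g)=\mathbf 0$ and $\|g\|_{\mathcal H}<\infty$. For these,

$$R(f_{\mathbf y}+g)=\sqrt{|\mathbf y|^2+\|g\|_{\mathcal H}^2}-\langle b_\perp,g\rangle_{\mathcal H}-\langle b,f_{\mathbf y}\rangle_{\mathcal H}.$$

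This convex function of $g$ is stationary at $g=|\mathbf y|\,b_\perp/\kappa$. Hence, (6) is an $R$-spline. ∎
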